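# Optimal Learning Rates of Least-square Regularized Regression without a Density Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies least-square regularized regression with bounded outputs when the reproducing kernel Hilbert space need not be dense in $L^2$. The algorithm then estimates the projection of the regression function onto the closure of the space, and this projection may be unbounded. Suppose that the projection has regularity exponent $0<r<1/2$, the effective dimension has exponent $p>0$, and the uniform covering number has exponent $s$, with $2p\le s<2$. We prove the rate $m^{-\theta}$ in expectation, where
$$\theta=\frac{2r}{1+\frac ps\,(4r+s-2)_+}.$$
For each $s$ we construct a kernel for which no algorithm estimates the projection at a faster worst-case rate, even if the outputs are a known function of the inputs. Thus the covering number cannot be replaced by the effective dimension in this setting. Under the effective dimension condition alone, with $p<1$, the best exponent valid for all Mercer kernels is $2r/(1+2rp)$. It is strictly smaller than the exponent known for dense spaces.

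**Short Title:** Regularized Regression without Density

**Keywords and Phrases:** learning theory, reproducing kernel Hilbert space, covering number, effective dimension, minimax lower bound.

**AMS Subject Classification Numbers:** 68T05, 62G08, 62C20.

## §1. Introduction

In this paper we ask how far the learning rates of Wu, Ying and Zhou [18] can be improved, and whether their covering number hypothesis can be weakened.

Let $X$ be a compact metric space and $K$ a Mercer kernel on $X$, with reproducing kernel Hilbert space $(\mathcal H_K,\|\cdot\|_K)$. Write $K_x=K(x,\cdot)$ and $\kappa=\sup_x\sqrt{K(x,x)}>0$, so that $\|f\|_\infty\le\kappa\|f\|_K$. Let $\rho$ be a probability distribution on $Z=X\times\mathbb R$ with $|y|\le M$ almost surely. Its marginal on $X$ is $\rho_X$, its regression function is $f_\rho$, and the norm of $L^2_{\rho_X}$ is $\|\cdot\|_\rho$. The error of a function is $\mathcal E(f)=\int_Z(f(x)-y)^2d\rho$.

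From an independent sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$, the regularized algorithm produces
$$f_{\mathbf z}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\lambda\|f\|_K^2\Big\}.\tag{1.1}$$

We do not assume that $f_\rho$ can be approximated from $\mathcal H_K$. Let $f_{\mathcal H}$ be the orthogonal projection of $f_\rho$ onto the closure $\overline{\mathcal H}_K$ of $\mathcal H_K$ in $L^2_{\rho_X}$. Then
$$\mathcal E(f)-\inf_{g\in\mathcal H_K}\mathcal E(g)=\|f-f_{\mathcal H}\|_\rho^2,\qquad\forall f\in\overline{\mathcal H}_K.\tag{1.2}$$
This is the quantity to be estimated. Although $|f_\rho|\le M$, the function $f_{\mathcal H}$ need not be bounded.

Regularity is measured by the integral operator $L_Kf=\int_XK_xf(x)d\rho_X$. Its eigenfunctions $\phi_k$ with eigenvalues $\mu_k>0$ form an orthonormal basis of $\overline{\mathcal H}_K$. For $f=\sum c_k\phi_k$ we write $\|L_K^{-r}f\|_\rho^2=\sum c_k^2\mu_k^{-2r}$.

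We use two measurements of capacity. The first is the one in [18], and depends only on the kernel.

**Definition 1.** *Let $\mathcal N(\eta)$ be the least number of balls of radius $\eta$ in $C(X)$ that cover the unit ball of $\mathcal H_K$. For $0<s<2$, we say that $K$ has covering exponent $s$ if, for some $C_0>0$,*
$$\log\mathcal N(\eta)\le C_0\eta^{-s},\qquad\forall\eta>0.\tag{1.3}$$
*By convention, the value $s=2$ means that no condition is imposed on $K$.*

The second has largely replaced the first since [4, 15], and depends also on the marginal. For a finite measure $\nu$ on $X$, let $T_\nu=\int_XK_x\otimes K_x\,d\nu$, an operator on $\mathcal H_K$. The *effective dimension* of $\nu$ is
$$d(\nu,\lambda)=\operatorname{tr}\big(T_\nu(T_\nu+\lambda)^{-1}\big).$$

**Definition 2.** *Fix $M,A,Q>0$. The class $\mathcal P_K(r,p)$ consists of all distributions $\rho$ with $|y|\le M$ almost surely and*
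$$\|L_K^{-r}f_{\mathcal H}\|_\rho\le A,\qquad d(\rho_X,\lambda)\le Q\lambda^{-p}\quad\forall\lambda>0.\tag{1.4}$$

Covering exponent $s$ implies the second condition in (1.4) with $p=s/2$ and a suitable $Q$ (Lemma 2.1). So we consider $p\le s/2$. Put $a_+=\max\{a,0\}$ and
$$\zeta=\zeta(r,p,s):=\Big(1+\frac ps\,(4r+s-2)_+\Big)^{-1}.\tag{1.5}$$
Our first result is an upper bound.

**Theorem 1.** *Let $0<r<1/2$ and $0<2p\le s\le2$. Suppose that $K$ has covering exponent $s$ and $\rho\in\mathcal P_K(r,p)$. There is a constant $\widetilde C$, depending only on $r,p,s,C_0,\kappa,M,A,Q$, with the following properties.*

*(a) For every $m\ge1$, the choice $\lambda=8\kappa^2m^{-\zeta}$ gives*
$$E\big(\|f_{\mathbf z}-f_{\mathcal H}\|_\rho^2\big)\le\widetilde C\,m^{-2r\zeta}.$$

*(b) Let $m\ge2$, $0<\delta<1$ and $\max\{m^{-\zeta},\,9\kappa^2m^{-1}\log(2m/\delta)\}\le\lambda\le1$. Then, with confidence $1-\delta$,*
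$$\|f_{\mathbf z}-f_{\mathcal H}\|_\rho^2\le\widetilde C\log(4/\delta)\,\lambda^{2r}.$$

Our main result is that this dependence on $r$, $p$ and $s$ cannot be improved. For $0<s<2$, let $G$ be the reproducing kernel of the restriction of the Sobolev space $H^{1/s}(\mathbb R)$ to $[0,1]$. On $X=[-1,1]^2\times[0,1]$, with points $x=(u,v,t)$, define
$$K^{(s)}(x,x')=(uu'+vv')\,G(t,t'),\qquad f_*(x)=M|u|^{2r}(1-v^2).\tag{1.6}$$
This kernel describes linear regression on $(u,v)$ with coefficients that vary with $t$.

By an *algorithm* we mean any measurable rule that assigns to each sample $\mathbf z$ a real function $F_{\mathbf z}$ on $X$. The function $F_{\mathbf z}$ need not lie in $\mathcal H_K$.

**Theorem 2.** *Let $0<r<1/2$, $0<2p\le s<2$ and $K=K^{(s)}$. Then $K$ has covering exponent $s$. There is a constant $c>0$, depending only on $r,p,s,M,A,Q$, such that the following hold for every algorithm.*

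*(a) For each $m$ there is a distribution $\rho\in\mathcal P_K(r,p)$, with $y=f_*(x)$ almost surely, such that*
$$\operatorname{Prob}\big\{\|F_{\mathbf z}-f_{\mathcal H}\|_\rho^2\ge c\,m^{-2r\zeta}\big\}\ge1/8.$$

*(b) For each positive sequence $\varepsilon_m\to0$ there is a single distribution $\rho\in\mathcal P_K(r,p)$, with $y=f_*(x)$ almost surely, such that for infinitely many $m$,*
$$\operatorname{Prob}\big\{\|F_{\mathbf z}-f_{\mathcal H}\|_\rho^2\ge\varepsilon_m\,m^{-2r\zeta}\big\}\ge1/8.$$

So for $K^{(s)}$, the minimax error of estimating $f_{\mathcal H}$ has the exact order $m^{-2r\zeta}$, and (1.1) attains it. By (1.2), Theorem 2 also bounds from below the excess error of every algorithm with values in $\mathcal H_K$. This includes (1.1) with any data-dependent $\lambda$, spectral algorithms and stochastic gradient methods.

The closest earlier results [8, 9] give the exponent $2r/\max\{1,2r+p\}$, up to logarithms or an arbitrarily small loss. That exponent does not involve $s$, but it is proved under an additional boundedness condition on $f_{\mathcal H}$ or on $f_{\mathcal H}-f_\rho$. Our theorems determine the covering exponents for which the condition can be dropped (Corollary 6.3). For example, with $r=1/4$ and $p=1/2$, the exponent in [8, 9] is $1/2$. Without the additional condition, the optimal exponent is $1/2$ for $s=1$, is $4/9$ for $s=4/3$, and tends to $2/5$ as $s\to2$. Detailed comparisons are given in Section 6.

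The covering number enters for the following reason. The residual $y-f_{\mathcal H}(x)$ acts as noise, and it can be large only on a set of small measure. Its effect depends on how much of the effective dimension such a set can carry. Condition (1.4) bounds only the total, whereas (1.3) applies to every restriction of $\rho_X$. We make this precise in Sections 2 and 3, and prove Theorem 1 in Section 4. In Section 5 we construct distributions that attain these estimates.

Throughout, $q:=s/2$. Thus $1/\zeta=1+\frac pq(2r+q-1)_+$.

## §2. Capacity on Sets of Small Measure

In this section we bound the effective dimension of the restriction $\rho_X|_U$ of the marginal to a Borel set $U$.

We use two facts about positive trace class operators $S\preceq S'$:
$$\operatorname{tr}\big(S(S'+\lambda)^{-1}\big)\le\operatorname{tr}\big(S(S+\lambda)^{-1}\big)\le\operatorname{tr}\big(S'(S'+\lambda)^{-1}\big).\tag{2.1}$$
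The first holds because inversion reverses the operator order. The second follows from the min-max principle.

**Lemma 2.1.** *If $K$ has covering exponent $s\in(0,2]$, there is a constant $C_1$, depending only on $C_0,s,\kappa$, such that for every finite measure $\nu$ on $X$,*
$$d(\nu,\lambda)\le C_1\big(\nu(X)/\lambda\big)^q,\qquad\forall\lambda>0.$$
*For $s=2$ one may take $C_1=\kappa^2$.*

*Proof.* Put $a=\nu(X)$. For $s=2$ we have $d(\nu,\lambda)\le\operatorname{tr}(T_\nu)/\lambda\le\kappa^2a/\lambda$.

Let $s<2$ and $a>0$. For $\tau>0$, let $V$ be the span of the eigenvectors of $T_\nu$ with eigenvalues at least $\tau$, and let $k(\tau)=\dim V$. For $f\in V$,
$$a\|f\|_\infty^2\ge\int_Xf^2d\nu\ge\tau\|f\|_K^2.$$
By comparison of volumes, the unit ball of $V$ contains $2^{k(\tau)}$ points at mutual distances at least $1/2$. A ball of radius $\frac15\sqrt{\tau/a}$ in $C(X)$ contains at most one of them. So (1.3) gives $k(\tau)\log2\le C_05^s(a/\tau)^q$. Therefore
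$$d(\nu,\lambda)=\int_0^\infty\frac{\lambda\,k(\tau)}{(\tau+\lambda)^2}\,d\tau\le\frac{C_05^s}{\log2}\Big(\frac a\lambda\Big)^q\int_0^\infty\frac{\tau^{-q}}{(1+\tau)^2}\,d\tau.$$
The last integral is finite since $q<1$. □

**Proposition 2.1.** *Under the assumptions of Theorem 1, put $C_2=\max\{Q,C_1,\kappa^2\}$. For every Borel set $U\subseteq X$ and every $\lambda>0$,*
$$d(\rho_X|_U,\lambda)\le C_2\,\lambda^{2r-1/\zeta}\,\rho_X(U)^{1-2r}.$$

*Proof.* Let $w=\rho_X(U)/\lambda$. By (2.1), (1.4) and Lemma 2.1,
$$d(\rho_X|_U,\lambda)\le C_2\min\{\lambda^{-p},w^q,w\}.$$
If $q\le1-2r$, then $\zeta=1$ and $\min\{w^q,w\}\le w^{1-2r}$. Otherwise $\vartheta=(1-2r)/q$ lies in $(0,1)$, and
$$\min\{\lambda^{-p},w^q\}\le\lambda^{-p(1-\vartheta)}w^{q\vartheta}=\lambda^{1-1/\zeta}w^{1-2r}.$$
In both cases the minimum is at most $\lambda^{1-1/\zeta}w^{1-2r}$, which is the assertion. □

## §3. The Size of the Residual

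In this section we show that $f_{\mathcal H}$ has exactly the integrability that Proposition 2.1 calls for. Define the regularization error relative to $f_{\mathcal H}$ by
$$\mathcal D(\lambda)=\min_{f\in\mathcal H_K}\big\{\|f-f_{\mathcal H}\|_\rho^2+\lambda\|f\|_K^2\big\},$$
and denote the minimizer by $f_\lambda$. If $f_{\mathcal H}=\sum c_k\phi_k$, minimization in each coordinate (see [5]) gives
$$\mathcal D(\lambda)=\sum_k\frac{\lambda c_k^2}{\lambda+\mu_k}\le\lambda^{2r}\|L_K^{-r}f_{\mathcal H}\|_\rho^2.\tag{3.1}$$

The next lemma is an instance of real interpolation between $L^2$ and $L^\infty$. Related embeddings were used for unbounded regression functions in [19]. We include a direct proof.

**Lemma 3.1.** *Let $0<r<1/2$ and $C_3=2\pi\kappa^{4r}/\sin(2\pi r)$. Then*
$$\int_0^\infty\rho_X\{f_{\mathcal H}^2>\tau\}^{1-2r}\,d\tau\le C_3\|L_K^{-r}f_{\mathcal H}\|_\rho^2.$$

*Proof.* For $a>0$, let $g=f_\lambda$ with $\lambda=\kappa^2a$, and put
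$$\Phi(a)=\frac{2\mathcal D(\kappa^2a)}a=\frac{2\|g-f_{\mathcal H}\|_\rho^2}a+2\kappa^2\|g\|_K^2.$$
Since $f_{\mathcal H}^2\le2(g-f_{\mathcal H})^2+2\kappa^2\|g\|_K^2$, the Markov inequality gives $\rho_X\{f_{\mathcal H}^2>\Phi(a)\}\le a$. Hence $a<\rho_X\{f_{\mathcal H}^2>\tau\}$ implies $\tau<\Phi(a)$.

Write $w^{1-2r}=(1-2r)\int_0^wa^{-2r}da$ and exchange the order of integration. The integral in the lemma is then at most
$$\int_0^\infty\Phi(a)a^{-2r}da=2\kappa^{4r}\sum_kc_k^2\int_0^\infty\frac{\lambda^{-2r}}{\lambda+\mu_k}\,d\lambda=C_3\sum_kc_k^2\mu_k^{-2r}.\qquad\square$$

**Proposition 3.1.** *Under the assumptions of Theorem 1, let $\lambda>0$ and let $\ell\ge0$ be a measurable function such that*
$$\int_U\ell\,d\rho_X\le d(\rho_X|_U,\lambda)\qquad\text{for all Borel sets }U\subseteq X.\tag{3.2}$$
*Then, with $C_4=2C_2(M^2+C_3A^2)$,*
$$\int_Z\ell(x)\big(y-f_{\mathcal H}(x)\big)^2d\rho\le C_4\,\lambda^{2r-1/\zeta}.$$

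*Proof.* The left side is at most
$$2M^2\int_X\ell\,d\rho_X+2\int_0^\infty\int_{\{f_{\mathcal H}^2>\tau\}}\ell\,d\rho_X\,d\tau.$$
Apply (3.2) and Proposition 2.1 to $X$ and to each level set, and then use Lemma 3.1. □

## §4. Error Bounds for the Regularized Algorithm

In this section we prove Theorem 1 by applying Proposition 3.1 to two choices of $\ell$.

The first comes from a leave-one-out argument. Let $(x_i,y_i)$, $0\le i\le m$, be $m+1$ independent observations. Set
$$S=\sum_{i=0}^mK_{x_i}\otimes K_{x_i},\qquad h_i=\langle K_{x_i},(S+m\lambda)^{-1}K_{x_i}\rangle_K,\qquad\ell_m(x)=m\,E(h_0\mid x_0=x).$$
For $U=X$ the following estimate is a known consequence of exchangeability, see [10]. We need it for all $U$.

**Lemma 4.1.** *The function $\ell_m$ satisfies (3.2).*

*Proof.* Let $S_U=\sum_{i:\,x_i\in U}K_{x_i}\otimes K_{x_i}$. By exchangeability and (2.1),
$$\frac{m+1}m\int_U\ell_m\,d\rho_X=E\operatorname{tr}\big(S_U(S+m\lambda)^{-1}\big)\le E\operatorname{tr}\big(S_U(S_U+m\lambda)^{-1}\big).$$
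Evaluate the last trace in an orthonormal eigenbasis $\{e_k\}$ of $T_{\rho_X|_U}$, with eigenvalues $\tau_k\ge0$. Then $E\langle e_k,S_Ue_k\rangle_K=(m+1)\tau_k$. The function $w\mapsto w/(w+m\lambda)$ is concave. Apply the Jensen inequality first to the spectral measure of $S_U$ at $e_k$, and then to the expectation. This bounds the right side by
$$\sum_k\frac{(m+1)\tau_k}{(m+1)\tau_k+m\lambda}\le\frac{m+1}m\,d(\rho_X|_U,\lambda).\qquad\square$$

The next bound is a Hilbert space form of [17, Theorem 2.2], with $f_{\mathcal H}$ as the comparison function.

**Lemma 4.2.** *If $m\lambda\ge8\kappa^2$, then*
$$E\big(\|f_{\mathbf z}-f_{\mathcal H}\|_\rho^2\big)\le2\mathcal D(\lambda)+\frac8m\int_Z\ell_m(x)\big(y-f_{\mathcal H}(x)\big)^2d\rho.$$

*Proof.* Let $g$ minimize $\sum_{i=0}^m(f(x_i)-y_i)^2+m\lambda\|f\|_K^2$, and let $g_i$ be the minimizer when the $i$-th term is deleted. Then $g_0=f_{\mathbf z}$. Put $\eta_i=y_i-g_i(x_i)$.

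Subtracting the normal equations gives $(S+m\lambda)(g-g_i)=\eta_iK_{x_i}$. Hence $y_i-g(x_i)=(1-h_i)\eta_i$. Compare the objective at $g$ with its value at $f_\lambda$, take expectations and divide by $m+1$. By exchangeability and (1.2),
$$E\big((1-h_0)^2\eta_0^2\big)\le\mathcal E(f_\lambda)+\lambda\|f_\lambda\|_K^2=\mathcal E(f_{\mathcal H})+\mathcal D(\lambda).\tag{4.1}$$

Let $\Delta=E(\|f_{\mathbf z}-f_{\mathcal H}\|_\rho^2)$, which is finite because $\|f_{\mathbf z}\|_K\le M/\sqrt\lambda$. We have $E(\eta_0^2)=\mathcal E(f_{\mathcal H})+\Delta$ and $1\le(1-h_0)^2+2h_0$. So (4.1) yields
$$\Delta\le\mathcal D(\lambda)+2E(h_0\eta_0^2)\le\mathcal D(\lambda)+4E\big(h_0(y_0-f_{\mathcal H}(x_0))^2\big)+4E\big(h_0(f_{\mathbf z}(x_0)-f_{\mathcal H}(x_0))^2\big).$$
The middle term equals $\frac4m\int_Z\ell_m(x)(y-f_{\mathcal H}(x))^2d\rho$. Since $h_0\le\kappa^2/(m\lambda)\le1/8$, the last term is at most $\Delta/2$. The statement follows. □

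For the confidence bound we use two published inequalities. Write $T=T_{\rho_X}$ and $T_{\mathbf x}=\frac1m\sum_{i=1}^mK_{x_i}\otimes K_{x_i}$. By [12, Lemma 3.6], if $9\kappa^2m^{-1}\log(m/\delta)\le\lambda\le\|T\|$, then with confidence $1-\delta$,
$$\big\|(T+\lambda)^{1/2}(T_{\mathbf x}+\lambda)^{-1/2}\big\|\le2.\tag{4.2}$$
For $\lambda>\|T\|$, (4.2) holds for every sample. By [14, Lemma 2], if $\xi$ is a random variable with values in a Hilbert space and $\|\xi\|\le B$, then for independent copies $\xi_i$, with confidence $1-\delta$,
$$\Big\|\frac1m\sum_{i=1}^m\xi_i-E\xi\Big\|\le\frac{2B\log(2/\delta)}m+\sqrt{\frac{2E(\|\xi\|^2)\log(2/\delta)}m}.\tag{4.3}$$

*Proof of Theorem 1.* (a) Since $\zeta\le1$, we have $m\lambda\ge8\kappa^2$. Lemmas 4.1 and 4.2, Proposition 3.1 and (3.1) give
$$E\big(\|f_{\mathbf z}-f_{\mathcal H}\|_\rho^2\big)\le\lambda^{2r}\Big(2A^2+\frac{8C_4}{m\lambda^{1/\zeta}}\Big).$$
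As $m\lambda^{1/\zeta}=(8\kappa^2)^{1/\zeta}$, this proves (a).

(b) The function $\ell(x)=\langle K_x,(T+\lambda)^{-1}K_x\rangle_K$ is at most $\kappa^2/\lambda$, and it satisfies (3.2) by (2.1). Let
$$\xi=(y-f_\lambda(x))(T+\lambda)^{-1/2}K_x.$$
From (3.1), Proposition 3.1 and $\lambda\le1$ we obtain
$$\|\xi\|_K\le\kappa(M+\kappa A)\lambda^{r-1},\qquad E(\|\xi\|_K^2)\le2(C_4+\kappa^2A^2)\lambda^{2r-1/\zeta}.$$

The normal equation for $f_\lambda$ is $E((y-f_\lambda(x))K_x)=\lambda f_\lambda$. Together with the one for $f_{\mathbf z}$, it gives
$$f_{\mathbf z}-f_\lambda=(T_{\mathbf x}+\lambda)^{-1}(T+\lambda)^{1/2}\Big(\frac1m\sum_{i=1}^m\xi_i-E\xi\Big).$$
Note that $\|f\|_\rho\le\|(T+\lambda)^{1/2}f\|_K$. Apply (4.2) and (4.3), each with $\delta/2$. With confidence $1-\delta$,
$$\|f_{\mathbf z}-f_\lambda\|_\rho\le8\lambda^r\bigg(\frac{\kappa(M+\kappa A)\log(4/\delta)}{m\lambda}+\sqrt{\frac{(C_4+\kappa^2A^2)\log(4/\delta)}{m\lambda^{1/\zeta}}}\bigg).$$
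By assumption, $m\lambda\ge9\kappa^2\log(4/\delta)$ and $m\lambda^{1/\zeta}\ge1$. Since $\|f_\lambda-f_{\mathcal H}\|_\rho\le A\lambda^r$, part (b) follows. □

## §5. Lower Bounds by Perturbing the Marginal

In this section we prove Theorem 2, after three lemmas. The usual lower bounds in regression fix the marginal and perturb the regression function. Here the regression function stays fixed, and we perturb the marginal on a set of small measure where $f_{\mathcal H}$ is large.

Let $K=K^{(s)}$. Then $\mathcal H_K$ consists of the functions
$$f(u,v,t)=ug_1(t)+vg_2(t),\qquad\|f\|_K^2=\|g_1\|_G^2+\|g_2\|_G^2,\qquad g_1,g_2\in\mathcal H_G.$$
Since $1/s>1/2$, the theorem of Birman and Solomjak [2] says that the logarithm of the covering number of the unit ball of $\mathcal H_G$ in $C[0,1]$ is $O(\eta^{-s})$. Covering $g_1$ and $g_2$ separately shows that $K$ satisfies (1.3).

We work on the disjoint intervals $I_j=[2\cdot4^{-j},3\cdot4^{-j}]$, $j\ge1$.

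**Lemma 5.1.** *For each $j$ there is a constant $\Gamma_j$, depending only on $j$ and $s$, with the following properties.*

*(i) There is $\psi_j\in\mathcal H_G$, equal to $1$ on $I_j$ and to $0$ on the other intervals, with $\|\psi_j\|_G^2\le\Gamma_j$.*

*(ii) Let $t_1,\dots,t_n$ be the midpoints of the $n$ equal subintervals of $I_j$, and let $\sigma_1,\dots,\sigma_n$ be signs. There is $g\in\mathcal H_G$, vanishing outside $I_j$, with $g(t_i)=\sigma_i$ and $\|g\|_G^2\le\Gamma_jn^{1/q}$.*

*Proof.* For (i), take a smooth cutoff function. For (ii), fix a smooth $\varphi$ supported in $(-1/2,1/2)$ with $\varphi(0)=1$, and set $g(t)=\sum_i\sigma_i\varphi(n(t-t_i)/|I_j|)$. The summands have disjoint supports. So for $k=\lceil1/s\rceil$, the quantities $\|g\|_{L^2(\mathbb R)}$ and $n^{-k}\|g\|_{H^k(\mathbb R)}$ are bounded independently of $n$ and the signs. The Hölder inequality for the Fourier transform gives
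$$\|g\|_{H^{1/s}}\le\|g\|_{L^2}^{1-1/(sk)}\|g\|_{H^k}^{1/(sk)}=O(n^{1/s}).$$
Since $2/s=1/q$, the lemma follows. □

With $C_1$ from Lemma 2.1, fix weights $\omega_j>0$ so small that
$$\sum_j\omega_j\le\frac12,\qquad2M\sum_j\Gamma_j^r\omega_j^{1/2-r}\le A,\qquad12C_1^{p/q}\sum_j\omega_j^p\le Q.\tag{5.1}$$

Let $m_1,m_2,\dots$ be arbitrary positive integers. The interval $I_j$ will be used against samples of size $m_j$. Define
$$\begin{aligned}&n_j=1,&&a_j=1/m_j,&&\text{if }2r+q\le1,\\&n_j=\lceil m_j^{p\zeta}\rceil,&&a_j=n_j^{1/q-1/p},&&\text{if }2r+q>1.\end{aligned}$$
In both cases
$$a_j\le n_j^{1/q-1/p}\le1,\qquad m_ja_j\le n_j^{1+2r/q},\qquad a_jn_j^{-1/q}\ge2^{-1/p}m_j^{-\zeta}.\tag{5.2}$$
This is immediate in the first case. In the second case, the middle inequality follows from $1+\frac{2r}q-\frac1q+\frac1p=\frac1{p\zeta}$, and the last one from $n_j\le2m_j^{p\zeta}$.

Put
$$b_j=\tfrac12n_j^{-r/q},\qquad R_j=\frac{Ma_j^{r-1/2}}{2-b_j^2},\qquad\text{so that}\qquad\frac{M^2}4\le a_j^{1-2r}R_j^2\le M^2.\tag{5.3}$$

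Let $t_{ji}$, $1\le i\le n_j$, be the midpoints of the $n_j$ equal subintervals of $I_j$. For an array of signs $\sigma=(\sigma_{ji})$, define
$$\nu_j=\frac{\omega_j}{n_j}\sum_{i=1}^{n_j}\Big\{\delta_{(\sqrt{a_j},0,t_{ji})}+a_j\frac{1+\sigma_{ji}b_j}2\,\delta_{(1,1,t_{ji})}+a_j\frac{1-\sigma_{ji}b_j}2\,\delta_{(1,-1,t_{ji})}\Big\},\tag{5.4}$$
where $\delta_x$ is the unit mass at $x$. The measure $\sum_j\nu_j$ has mass at most $1$. Place the remaining mass at $(0,0,0)$, where $f_*$ and all functions in $\mathcal H_K$ vanish. Let $\rho^\sigma$ be the distribution with this marginal and with $y=f_*(x)$. Thus $y=Ma_j^r$ at the first atom in each summand of (5.4), and $y=0$ at the other two.

**Lemma 5.2.** *For $\rho=\rho^\sigma$ we have $\|L_K^{-r}f_{\mathcal H}\|_\rho\le A$. At the three atoms with $t=t_{ji}$,*
$$f_{\mathcal H}(u,v,t_{ji})=R_j(u-\sigma_{ji}b_jv).\tag{5.5}$$

*Proof.* Fix $j$, and omit it from $\omega_j,a_j,b_j,n_j,R_j$. On the three atoms with $t=t_{ji}$, a function in $\mathcal H_K$ has the form $w_1u+w_2v$. These atoms contribute to its error the amount
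$$\frac{\omega a}n\Big\{(w_1-Ma^{r-1/2})^2+w_1^2+w_2^2+2\sigma_{ji}b\,w_1w_2\Big\}.\tag{5.6}$$
This is minimized by $w_1=R$ and $w_2=-\sigma_{ji}bR$.

Take $\psi_j$ and $g$ from Lemma 5.1, with $g(t_{ji})=\sigma_{ji}$. Put $f'=Ru\psi_j(t)$, $f''=Rbvg(t)$ and $f_j=f'-f''$. Then $f_j\in\mathcal H_K$ equals the right side of (5.5) on the atoms of $\nu_j$, and vanishes on all other atoms. Moreover,
$$\|f'\|_\rho^2=2\omega aR^2,\quad\|f'\|_K^2\le\Gamma_jR^2,\qquad\|f''\|_\rho^2=\omega aR^2b^2,\quad\|f''\|_K^2\le\Gamma_jR^2b^2n^{1/q}.$$

Every $f\in\mathcal H_K$ satisfies $\|L_K^{-1/2}f\|_\rho\le\|f\|_K$. So the Hölder inequality gives
$$\|L_K^{-r}f\|_\rho\le\|f\|_\rho^{1-2r}\|f\|_K^{2r}.\tag{5.7}$$
Together with (5.3), this yields
$$\|L_K^{-r}f'\|_\rho^2\le(2\omega)^{1-2r}\Gamma_j^{2r}M^2,\qquad\|L_K^{-r}f''\|_\rho^2\le\tfrac14\omega^{1-2r}\Gamma_j^{2r}M^2.$$
Hence $\|L_K^{-r}f_j\|_\rho\le2M\Gamma_j^r\omega_j^{1/2-r}$. By (5.1), the series $\sum_jf_j$ converges in this norm, and so in $L^2_{\rho_X}$. Its sum $f$ lies in $\overline{\mathcal H}_K$ and satisfies $\|L_K^{-r}f\|_\rho\le A$.

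The function $f$ minimizes (5.6) for every pair $(j,i)$. Thus $\mathcal E(f)\le\inf_{g\in\mathcal H_K}\mathcal E(g)$, and $f=f_{\mathcal H}$ by (1.2). □

**Lemma 5.3.** *Every $\rho^\sigma$ belongs to $\mathcal P_K(r,p)$.*

*Proof.* It remains to bound the effective dimension. For $f=ug_1+vg_2$, the quadratic part of (5.6) gives
$$\int_Xf^2d\nu_j\le\frac{3\omega_ja_j}{n_j}\sum_{i=1}^{n_j}\big(g_1(t_{ji})^2+g_2(t_{ji})^2\big)=\int_Xf^2d\nu_j',$$
where $\nu_j'$ has total mass $6\omega_ja_j$, divided equally among the $2n_j$ points $(1,0,t_{ji})$ and $(0,1,t_{ji})$. So $T_{\nu_j}\preceq T_{\nu_j'}$, and the latter operator has rank at most $2n_j$. By (2.1), Lemma 2.1 and the first inequality in (5.2),
$$d(\nu_j,\lambda)\le\min\Big\{2n_j,\ C_1\Big(\frac{6\omega_ja_j}\lambda\Big)^q\Big\}\le(2n_j)^{1-p/q}C_1^{p/q}\Big(\frac{6\omega_ja_j}\lambda\Big)^p\le12C_1^{p/q}\omega_j^p\lambda^{-p}.$$
Since $T_{\rho_X}=\sum_jT_{\nu_j}$, (2.1) gives $d(\rho_X,\lambda)\le\sum_jd(\nu_j,\lambda)$. By (5.1), this is at most $Q\lambda^{-p}$. □

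We can now prove the main result. The testing step is Assouad's method [16]. The passage to a single distribution follows an idea of [1].

*Proof of Theorem 2.* Let the signs $\sigma_{ji}$ be independent and uniform. Fix $j$, and let $\mathbf z$ be a sample of size $m_j$ from $\rho^\sigma$. Define $\hat\sigma_{ji}$ as the sign of $F_{\mathbf z}(1,-1,t_{ji})-F_{\mathbf z}(1,1,t_{ji})$, with value $1$ in case of a tie. Let $W_j\in[0,1]$ be the fraction of indices $i$ with $\hat\sigma_{ji}\ne\sigma_{ji}$.

We first bound the error in terms of $W_j$. By (5.5), the corresponding difference for $f_{\mathcal H}$ is $2\sigma_{ji}R_jb_j$. If $\hat\sigma_{ji}\ne\sigma_{ji}$, the values of $(F_{\mathbf z}-f_{\mathcal H})^2$ at the two points $(1,\pm1,t_{ji})$ therefore add up to at least $2R_j^2b_j^2$. Each of these points has mass at least $\omega_ja_j/(4n_j)$. So by (5.3) and (5.2),
$$\|F_{\mathbf z}-f_{\mathcal H}\|_\rho^2\ge\tfrac12\omega_ja_jR_j^2b_j^2W_j\ge\frac{M^2\omega_j}{32}\big(a_jn_j^{-1/q}\big)^{2r}W_j\ge8c_0\,\omega_j\,m_j^{-2r\zeta}\,W_j,\tag{5.8}$$
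where $c_0=2^{-8-2r/p}M^2$.

Next we show that $W_j$ is often large. Changing the single sign $\sigma_{ji}$ exchanges the masses of two atoms and changes nothing else. The Kullback–Leibler divergence between the two laws of $\mathbf z$ is
$$m_j\frac{\omega_ja_jb_j}{n_j}\log\frac{1+b_j}{1-b_j}\le\frac{4m_j\omega_ja_jb_j^2}{n_j}=\omega_jm_ja_jn_j^{-1-2r/q}\le\frac12.$$
By the Pinsker inequality, their total variation distance is at most $1/2$. Conditioning on the other signs, we find that $\hat\sigma_{ji}\ne\sigma_{ji}$ with probability at least $1/4$. Thus $E(W_j)\ge1/4$. Since $W_j\le1$, the event $W_j\ge1/8$ has probability at least $1/7$. In other words, the function
$$P_j(\sigma)=\operatorname{Prob}\{W_j\ge1/8\mid\sigma\}$$
has mean at least $1/7$.

For (a), take $m_1=m$ and choose $\sigma$ with $P_1(\sigma)\ge1/7$. Lemma 5.3 and (5.8) prove the statement with $c=c_0\omega_1$.

For (b), recall that the weights $\omega_j$ do not depend on the integers $m_j$. Choose $m_1<m_2<\cdots$ with $\varepsilon_{m_j}\le c_0\omega_j$. The Fatou lemma, applied to $1-P_j$, shows that $\limsup_jP_j$ has mean at least $1/7$. So some $\sigma$ satisfies $P_j(\sigma)\ge1/8$ for infinitely many $j$. By Lemma 5.3 and (5.8), the distribution $\rho^\sigma$ has the required properties. □

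## §6. Learning Rates and Comparisons

We now specialize the two theorems. In this section $0<r<1/2$, $|y|\le M$ and $\|L_K^{-r}f_{\mathcal H}\|_\rho\le A$.

Suppose first that only the covering number is controlled. By Lemma 2.1 we may take $p=s/2$.

**Corollary 6.1.** *If $K$ has covering exponent $s<2$, then (1.1) with a suitable $\lambda$ satisfies*
$$E\big(\|f_{\mathbf z}-f_{\mathcal H}\|_\rho^2\big)\le\widetilde C\,m^{-2r/\max\{1,\,2r+s/2\}}.$$
*For $K=K^{(s)}$, no algorithm has a worst-case error of smaller order.*

Suppose next that only the effective dimension is controlled.

**Corollary 6.2.** *Let $0<p<1$. For every Mercer kernel $K$ and every $\rho\in\mathcal P_K(r,p)$, the algorithm (1.1) with a suitable $\lambda$ satisfies*
$$E\big(\|f_{\mathbf z}-f_{\mathcal H}\|_\rho^2\big)\le\widetilde C\,m^{-2r/(1+2rp)}.$$
*For each $\theta>2r/(1+2rp)$ there is a Mercer kernel $K$ such that every algorithm fails to satisfy $E(\|F_{\mathbf z}-f_{\mathcal H}\|_\rho^2)=O(m^{-\theta})$ for some fixed $\rho\in\mathcal P_K(r,p)$.*

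*Proof.* The first statement is Theorem 1 with $s=2$. For the second, choose $s\in[2p,2)$ with $2r\zeta(r,p,s)<\theta$, and apply Theorem 2(b) with $\varepsilon_m=1/\log(m+1)$. □

Finally, $1/\zeta=1+p\,(1-(1-2r)/q)_+$ equals $\max\{1,2r+p\}$ at $q=p$. It is constant for $q\le1-2r$ and strictly increasing for $q\ge1-2r$. Hence the two theorems give the following criterion.

**Corollary 6.3.** *Let $0<2p\le s<2$. The rate $m^{-2r/\max\{1,2r+p\}}$ for estimating $f_{\mathcal H}$ is attainable over $\mathcal P_K(r,p)$ for all kernels with covering exponent $s$ if and only if $s=2p$ or $s\le2-4r$.*

We compare these statements with earlier work.

In [18], the regularity condition is imposed on $f_\rho$ itself, so that $f_{\mathcal H}=f_\rho$. Under (1.3), every exponent below $2r/(1+s)$ is obtained. Corollary 6.1 gives a larger exponent and does not require $f_{\mathcal H}=f_\rho$. When $f_{\mathcal H}=f_\rho$, the larger exponent is already known and needs only the effective dimension, see [9]. See also [15, 7] for results under embedding conditions.

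In [4], density is not assumed, but $f_{\mathcal H}$ is required to lie in $\mathcal H_K$. It is then bounded, and the optimal rates depend only on $r$ and $p$. This agrees with (1.5), which becomes $1/(1+p)$ for every $s$ at $r=1/2$.

The leave-one-out bound of [20] allows an unbounded $f_{\mathcal H}$, and gives the exponent $2r/(1+2r)$. This is the case $p=1$, $s=2$ of Theorem 1.

In [9], spectral algorithms are shown to attain the rate in Corollary 6.3, up to logarithms, under the additional assumption
$$\int_X\big(f_{\mathcal H}(x)-f_\rho(x)\big)^2K_x\otimes K_x\,d\rho_X\preceq B^2\,T_{\rho_X}.\tag{6.1}$$
A similar assumption on the residual is made in [6]. In [8], the constants for gradient methods depend on $\|f_{\mathcal H}\|_\infty$ when $r<1/2$. By Theorem 1, the algorithm (1.1) needs no such assumption when $s=2p$ or $s\le2-4r$. For all other $s\in(2p,2)$, Theorem 2 shows that dropping it costs a power of $m$, whatever the algorithm.

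In finite dimension, Shamir [13] proved that the worst-case excess error of linear predictors grows with the bound on the norm of the predictor. Vaškevičius and Zhivotovskiy [17] showed that constrained least squares suffers a further loss when large residuals occur at points of high leverage. Our construction uses the same mechanism, together with the classical fact that a best linear approximation depends on the marginal [3]. What is new here is the bound on this interaction through the covering number, and a matching lower bound for all algorithms.

When (1.3) holds for every $s>0$, as for the $C^\infty$ kernels treated in [18], Corollary 6.1 gives the rate $m^{-2r}$. The following variant of (5.4), in the spirit of [13], shows that algorithms with values in $\mathcal H_K$ cannot improve this rate uniformly, even when $f_{\mathcal H}=f_\rho$.

**Example.** *Let $K=uu'+vv'$ on $[-1,1]^2$. For every $m$ and every algorithm with values in $\mathcal H_K$, there is a distribution with $|y|\le M$, $f_{\mathcal H}=f_\rho$ and $\|L_K^{-r}f_\rho\|_\rho^2\le2M^2$ such that*
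$$E\big(\|F_{\mathbf z}-f_\rho\|_\rho^2\big)\ge\tfrac18M^2m^{-2r}.$$

*Proof.* Let $a=1/m$, $R=Ma^{r-1/2}$ and $\sigma=\pm1$. Put mass $1/2$ at $(\sqrt a,0)$, mass $a/2$ at $(1,\sigma)$, and the rest at the origin. Let $y=R(u-\sigma v)$. The regularity bound follows from (5.7).

The samples that miss $(1,\sigma)$ have total probability at least $1/2$, and each of them is equally likely under both signs. For $F=w_1u+w_2v$, the average of $\|F-f_\rho\|_\rho^2$ over the two signs is
$$\tfrac a2\big\{(w_1-R)^2+w_1^2+w_2^2\big\}\ge\tfrac14aR^2=\tfrac14M^2m^{-2r}.$$
So one of the two signs gives the assertion. □

## §7. Truncation and Limitations

For functions outside $\overline{\mathcal H}_K$, the identity (1.2) fails. Theorem 2 still bounds their distance to $f_{\mathcal H}$, but not their excess error. Consider the operator $\pi_M$ of [18, §7], which truncates function values to $[-M,M]$.

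The argument used in [11] for truncated least squares applies to $\pi_M(f_{\mathbf z})$. In the notation of Lemma 4.2, the residual $\bar\eta_0=y_0-\pi_M(f_{\mathbf z})(x_0)$ satisfies $|\bar\eta_0|\le\min\{|\eta_0|,2M\}$. Hence $\bar\eta_0^2\le(1-h_0)^2\eta_0^2+8M^2h_0$. Since (4.1) and Lemma 4.1 hold for every $\lambda>0$,
$$E\big(\mathcal E(\pi_M(f_{\mathbf z}))\big)-\mathcal E(f_{\mathcal H})\le\mathcal D(\lambda)+\frac{8M^2}m\,d(\rho_X,\lambda).$$
With $\lambda=m^{-1/(2r+p)}$, this is $O(m^{-2r/(2r+p)})$ on $\mathcal P_K(r,p)$.

Now let $K=K^{(s)}$, and suppose that $2p<s$ or $2r+p<1$. Then $1/\zeta>2r+p$. By Theorem 2, truncation improves the worst-case expected excess error by a power of $m$ over every algorithm with values in $\mathcal H_K$.

We close with the limits of our results. Theorem 2 concerns the particular kernels $K^{(s)}$ and uses discrete marginals. It cannot hold for every kernel with covering exponent $s$, because (6.1) holds with $B=0$ whenever $\mathcal H_K$ is dense. The choice of $\lambda$ in Theorem 1 uses $r$, $p$ and $s$, and we have not studied adaptation to these parameters.
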